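# Natural Gradient for Wide Perceptrons at the Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Amari showed that the Fisher information matrix of a perceptron with $n$ Gaussian inputs and $m\ll n$ hidden neurons is cheap to invert. Their method needs $m\le n$, and its cost grows like $m^6$. We compute the natural gradient for every $m$ and $n$ by solving the problem repeatedly on a few random neurons. For rectified linear neurons without thresholds, accuracy $\epsilon$ costs $O((n+m)m^2\log^6m\,\log(1/\epsilon))$ flops for arbitrary nonzero weights, however ill-conditioned the Fisher matrix is. With a direct input-output connection, or with other rectified powers between $1/2$ and $3/2$, the cost is that of $O(\log^6m\,\log(1/\epsilon))$ products of matrices the size of the weight matrix. We prove a similar bound for hyperbolic tangent neurons with thresholds that form separated groups of bounded size. Conversely, the natural gradient is at least as hard as approximate matrix multiplication.

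## 1 Introduction

Each step of natural gradient learning [2] solves a linear system whose matrix is the Fisher information matrix. For one hidden layer and Gaussian input, Yang and Amari [19] inverted this matrix in $O(n^2)$ flops, and then computed the natural gradient in $O(n)$ flops [20]. These bounds treat the width $m$ as a constant. They leave a dense system in about $m^2$ unknowns, which is expensive to eliminate and becomes arbitrarily ill-conditioned as neurons approach each other. In this paper we show that, for rectified neurons, essentially all of the ill-conditioning can be removed by working with suitably chosen pairs of neurons. At $m=n$ the exponent of the cost drops from $6$ to $3$, and in most cases to the exponent of matrix multiplication.

Section 2 states the problem and reviews earlier work. Section 3 describes the blocks of the Fisher information matrix and gives the inequalities on which the method rests. The algorithm, the main theorems and the lower bound are in Section 4. The longer proofs are collected in the Appendix.

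## 2 Natural Gradient Descent and Its Cost

### 2.1 Model

We use the stochastic perceptron
$$z=\sum_{i=1}^m a_i\varphi(w_i\cdot x+b_i)+\xi,\qquad x\sim N(0,I_n),\quad \xi\sim N(0,\sigma^2),\tag{1}$$
with $m,n\ge2$, $a_i\ne0$ and $w_i\neq0$. Put $u_i=w_i/|w_i|$. The directions $u_i$ need not be independent or even distinct. We study two families.

* A *rectified network* has $\varphi(t)=\max(t,0)^\alpha$ with $1/2<\alpha<3/2$, and no thresholds. The case $\alpha=1$ is the rectified linear unit (ReLU).
* A *tanh network* has $\varphi=\tanh$, and all of $w_i,a_i,b_i$ are trained.

A *direct connection* is an additional trained term $w_0\cdot x$ in (1). We treat it as a linear neuron with index $0$.

### 2.2 Fisher information matrix

Let $h_i(x)$ be the gradient of the mean output with respect to the parameters $(w_i,a_i,b_i)$ of neuron $i$. Coordinates of absent parameters are deleted throughout. The Fisher information matrix is $G=A/\sigma^2$, with blocks $A_{ij}=E[h_ih_j^T]$. A parameter displacement $v=(v_i)$ defines the function $f_v=\sum_iv_i\cdot h_i$, and
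$$\|v\|_A^2:=v^TAv=E[f_v(x)^2]=:\|f_v\|^2.$$
For a set $S$ of neurons, let $T_S$ be the space of the functions $f_v$ with $v$ supported on $S$, and let $P_S$ be the orthogonal projection onto it. Write $T$ for the space of all $f_v$.

### 2.3 Natural gradient learning

The gradient $g$ of the squared error at a training example lies almost surely in the range of $A$. The natural gradient is a solution $v^*$ of $Av^*=g$. If $A$ is singular, all solutions define the same function $f_{v^*}$.

Let $0<\epsilon\le1/2$. An algorithm *computes the natural gradient to accuracy $\epsilon$* if, for each $g$ in the range of $A$, its output $v$ satisfies
$$\|v-v^*\|_A\le\epsilon\|v^*\|_A\tag{2}$$
with probability at least $1-\epsilon$.

We count flops in exact arithmetic. A comparison, an elementary function and a uniform or Gaussian random number each count as one flop. So does each of the $O(m^2)$ two-dimensional Gaussian integrals that define the blocks; the bounds in [19] also exclude the cost of quadrature. For the ReLU these integrals are elementary.

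Fix any $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ flops. The usual product has $\omega=3$, and $\omega=2.372$ is admissible [1]. Cutting into square blocks, an $m\times n$ matrix can be multiplied by an $n\times m$ matrix, or an $n\times m$ matrix by an $m\times m$ matrix, in $O(M(m,n))$ flops, where
$$M(m,n)=nm^2\min(m,n)^{\omega-3}\le nm^2.$$

**Remark 1** The elimination in [19] performs $O(m^3)$ operations on $m\times m$ coefficient matrices, so it yields the natural gradient in $O(nm^2+m^6)$ flops. Kernel matrices of gradient observations have the same block structure. For these, de Roos, Gessner and Hennig [7] obtain $O(nm^2+m^6)$ in general, $O(nm^2+m^3)$ for a quadratic kernel, and a matrix-vector product in $O(nm^2)$. A sixth power also appears in the recent work [17]. Running conjugate gradients to termination on the $O(m^2)$ coupled unknowns gives $O(nm^2+m^5)$. Stopping earlier requires spectral assumptions, as do the fast general solvers in [6]. Kronecker-factored and unit-wise methods [12, 3] replace $A$ by another matrix, and the exact formula in [4] is for linear networks.

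## 3 Fisher Information Matrix of A Wide Perceptron

### 3.1 Blocks in the Fisher information matrix

The following facts are essentially known [19, 20, 7].

**Lemma 1** *After $O(M(m,n))$ flops of preparation:*

1. *For any two lists $\mathcal I,\mathcal J$ of $O(p)$ neurons, the vectors $\sum_{j\in\mathcal J}A_{ij}v_j$, $i\in\mathcal I$, can be computed in $O(M(p,n))$ flops. A single product $A_{ij}v_j$ costs $O(n)$.*
2. *If $S$ has bounded size, a consistent system with matrix $A_{SS}=[A_{ij}]_{i,j\in S}$ can be solved in $O(n)$ flops.*

See Appendix 1 for the proof.

To pass from small sets to the whole network, we look for a random set $S$ of bounded size and a subspace $Y\subset T$ such that
$$E_S\|P_Sf\|^2\ \ge\ \frac{\|f\|^2}{Km}\qquad\text{for all } f\in T \text{ with } f\perp Y.\tag{3}$$
The aim is a small $K$ that does not depend on the conditioning of $A$. Usually $Y=0$.

### 3.2 Representation of rectified neurons

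In Sections 3.2 and 3.3, $C$ denotes constants that depend only on $\alpha$. For a unit vector $y$ and $p\in\mathbb R^n$, put $p^\perp=p-(p\cdot y)y$. For smooth functions $F(u)$ on the unit sphere, define
$$D_y[p](F)=(p\cdot y)F(y)+p^\perp\cdot\nabla F(y).$$
A finite sum $\mu=\sum_iD_{y_i}[p_i]$ is called a *functional carried by the $y_i$*. It acts on vector and tensor functions componentwise. In particular, $D_y[p](u)=p$.

Applying $\mu$ to $u\mapsto\varphi(u\cdot x)$ gives, for almost all $x$, a function $\mu^\sharp(x)$. By the homogeneity of $\varphi$,
$$T_{\{i\}}=\{D_{u_i}[p]^\sharp:\ p\in\mathbb R^n\}.$$
Define
$$q_k(\mu)=|\mu(u^{\otimes k})|^2,\qquad \|\mu\|_*^2=\sum_{k\ge0}(k+1)^{-\alpha-3/2}q_k(\mu),$$
and, with $\Delta=|y-y'|$,
$$W(y,y',p)=\Delta^{\alpha-1/2}\big(\Delta|p|+|p-(p\cdot y)y|\big).$$

**Lemma 2** *We have $\|\mu^\sharp\|\le C\|\mu\|_*$. The reverse inequality $\|\mu\|_*\le C\|\mu^\sharp\|$ holds if $\alpha\ne1$, or if $q_k(\mu)=0$ for all odd $k$. Moreover,*
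$$\|D_y[p]\|_*\le C|p|,\qquad \|D_y[p]-D_{y'}[p]\|_*\le C\,W(y,y',p).$$

See Appendix 2 for the proof.

### 3.3 Random pairs of neurons

Let $y_1,\dots,y_N$ be distinct unit vectors, with $N\le2m$. Order them so that each $y_i$ is, among the remaining points, one farthest from $\{y_1,\dots,y_{i-1}\}$. Call this distance $\ell_i$, with $\ell_1=\infty$. Put
$$d=\lceil8\ln(4m)\rceil,\qquad Q=[-\tfrac12-\tfrac2d,\ \tfrac12+\tfrac2d]^d.$$

We draw a pair $(I,J)$ as follows. Choose $I$ uniformly, and put $J=1$ if $I=1$. Otherwise choose, independently,

* a scale $s\in[\ell_I/2,\ 2d^{3/2}\ell_I]$ with $\ln s$ uniform,
* a $d\times n$ matrix $\Xi$ of standard Gaussians,
* a uniform point $o\in Q$,

and put
$$J=\min\{j:\ o+\Xi(y_j-y_I)/s\in Q\}.\tag{4}$$
Thus $y_J$ is the first point in a random box around $y_I$. The next lemma is the main estimate of the paper. Its constant depends neither on $n$ nor on the positions of the points.

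**Lemma 3** *Let $\Lambda$ be a linear form on the functionals carried by $y_1,\dots,y_N$. Suppose that numbers $R(i,j)$ satisfy, for all $i,j,p$,*
$$|\Lambda(D_{y_i}[p])|\le R(i,j)|p|,\qquad |\Lambda(D_{y_i}[p]-D_{y_j}[p])|\le R(i,j)\,W(y_i,y_j,p).\tag{5}$$
*Then every such functional $\mu$ satisfies*
$$\Lambda(\mu)^2\le C\,m\,d^5\,E[R(I,J)^2]\ \|\mu\|_*^2.$$

See Appendix 3 for the proof.

**Remark 2** Lemma 3 is dual to an extension theorem for first-order jets, and the proof uses Whitney's idea [18] of gluing local linear approximations. Lee and Naor [10] used random partitions for Lipschitz extension. Boxes in Gaussian projections come from locality-sensitive hashing [5]. The farthest-point order was applied to kernel matrices in fixed dimension in [16].

The ReLU needs extra care, because two nearly opposite neurons combine into a nearly linear function. Let $\kappa(i)$ minimize $|u_i+u_j|$ over $j$, and let $(i_0,j_0)$ minimize it over all pairs. Put
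$$L_{ij}[p](x)=(1_{u_i\cdot x>0}+1_{u_j\cdot x>0})\,p\cdot x,$$
$$Y_0=T_{\{i_0,j_0\}}+\operatorname{span}\{L_{i\kappa(i)}[u_i]:1\le i\le m\}.$$

As the points $y$ we take the distinct vectors among the $u_i$ if $\alpha\ne1$, and among the $\pm u_i$ if $\alpha=1$. Put $e(y)=1$ if $y$ is the direction of some neuron, and $e(y)=-1$ otherwise. Assign to $y$ a neuron with direction $e(y)y$. Let $i,j$ be the neurons assigned to $y_I,y_J$. We distinguish four cases.

| Case | Network | $S$ | $Y$ |
|---|---|---|---|
| A | $\alpha\ne1$ | $\{i,j\}$ | $0$ |
| B | $\alpha=1$, with a direct connection | $\{0,i,j\}$ | linear functions |
| C | $\alpha=1$, all $\lVert u_k+u_l\rVert\ge\delta>0$ | $\{i,j\}$ | $0$ |
| D | $\alpha=1$, no condition | $\{i,j,\kappa(i),i_0,j_0\}$ | $Y_0$ |

**Lemma 4** *Inequality (3) holds with $K=Cd^5$ in cases A, B and D, and with $K=C\delta^{-3}d^5$ in case C.*

See Appendix 4 for the proof.

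### 3.4 Groups of tanh neurons

Call a tanh network *$(k,r,B)$-grouped*, where $0<r<1$, if

* $B^{-1}\le|w_i|\le B$ and $|b_i|\le B$ for all $i$, and
* the neurons are partitioned into groups of at most $k$, with $|u_i\cdot u_j|\le r$ whenever $i,j$ are in different groups.

Neurons in one group may be arbitrarily close or equal. Such networks therefore include points at and near the overlap singularities, and their condition numbers are unbounded.

**Lemma 5** *For a $(k,r,B)$-grouped network, let $S$ be a uniformly chosen group. Then (3) holds with $Y=0$ and $K=\exp(C\sqrt{\ln m})$, where $C$ depends only on $k,r,B$.*

See Appendix 5 for the proof. Separating directions by Hermite components of high degree is a known device; see, for example, [14]. The additional work here is to make the estimate uniform as neurons collide.

**Remark 3** For tanh, (3) with $Y=0$ requires some restriction on the weights. Take $k+1$ neurons with $w_i=(1,0,\dots,0)$ and $b_i=it$, and let $t\to0$. The part of $T_S$ that is linear in $x_2$ tends to the span of $x_2\varphi^{(l)}(x_1)$, $1\le l\le|S|$. Hence there are unit functions in $T$ whose projections on all $T_S$ with $|S|\le k$ tend to zero.

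## 4 Inverse of Fisher Information Matrix

### 4.1 Inversion by small blocks

For a set $S$, a *local step* is
$$v_S\leftarrow v_S+c,\qquad\text{where } A_{SS}\,c=(g-Av)_S.\tag{6}$$
A *$Y$-step* minimizes $\|v-v^*\|_A$ over corrections that represent functions in $Y$. Its normal equations also involve only $g-Av$.

The algorithm starts from $v=0$ with a $Y$-step. Each round then makes a local step with a fresh random $S$, followed by a $Y$-step.

This is randomized subspace correction [9], with a constraint of the kind used in [11]. Projections onto small sets of centers were used for spline interpolation in [8]. The convergence argument is standard once (3) is known. We give it here because it also describes the implementation.

**Lemma 6** *Assume (3) with $K\ge1$. Then $\lceil3Km\ln(1/\epsilon)\rceil$ rounds compute the natural gradient to accuracy $\epsilon$. Apart from drawing the sets, $m$ rounds cost $O(M(m,n))$ flops if $Y\subset T_S$ for every $S$, and $O((n+m)m^2)$ flops in case D.*

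Proof of Lemma 6:
Let $f=f_{v^*-v}$. Since $(g-Av)_i=E[h_if]$, the system in (6) is consistent, and the step replaces $f$ by $f-P_Sf$. A $Y$-step makes $f$ orthogonal to $Y$ without increasing its norm. By (3), each round multiplies $E\|f\|^2$ by at most $1-1/(Km)$. At the end $E\|f\|^2\le\epsilon^3\|v^*\|_A^2$, and Markov's inequality gives (2).

Suppose that $Y\subset T_S$ for every $S$. Then the first $Y$-step can be replaced by a local step, and the later ones do nothing. Draw $S_1,\dots,S_m$ in advance and compute $g'=g-Av$. The corrections satisfy the triangular system
$$A_{S_tS_t}c_t=g'_{S_t}-\sum_{t'<t}A_{S_tS_{t'}}c_{t'}.$$
Solve the first half recursively, subtract its contribution from the second half by Lemma 1, and solve the second half recursively. The cost of $p$ steps obeys
$$\tau(p)=2\tau(p/2)+O(M(p,n)),\qquad \tau(1)=O(n).$$
As $M(2p,n)\ge2^{\omega-1}M(p,n)$ and $\omega>2$, we get $\tau(m)=O(M(m,n))$.

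In case D, let column $i$ of a matrix $Z$ represent $L_{i\kappa(i)}[u_i]$. Each column is supported on at most two neurons. For bounded $S$, Lemma 1 gives $(AZ)_S$ and $(Av)_S$ in $O(nm)$ flops. With $S_0=\{i_0,j_0\}$, the normal equations of a $Y$-step have the positive semidefinite matrix
$$\begin{bmatrix}A_{S_0S_0}&(AZ)_{S_0}\\(AZ)_{S_0}^T&Z^TAZ\end{bmatrix}.$$
We form $Z^TAZ$, the $m\times m$ Schur complement of the first block, and a generalized inverse of that complement. This is done once, in $O(nm^2+m^3)$ flops. Block elimination then solves the equations in $O(nm+m^2)$ flops. The vector $Z^TAv$ is kept up to date by adding $(AZ)_S^Tc$ after a correction $c$ on a bounded set $S$, and $Z^TAZc$ after a correction $Zc$. One round therefore costs $O(nm+m^2)$.
Q.E.D.

### 4.2 Complexity of computing the natural gradient

**Theorem 1** *Consider a rectified network with any $m,n$ and any nonzero weights. The natural gradient can be computed to accuracy $\epsilon$ in*
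$$O\big(M(m,n)\log^6m\,\log(1/\epsilon)\big)$$
*flops if $\alpha\ne1$, or if $\alpha=1$ and there is a direct connection. For the ReLU without a direct connection,*
$$O\big((n+m)m^2\log^6m\,\log(1/\epsilon)\big)$$
*flops always suffice, and the first bound holds with a factor $\delta^{-3}$ when all $|u_i+u_j|\ge\delta$. The constants depend only on $\alpha$.*

**Theorem 2** *For a $(k,r,B)$-grouped tanh network with any $m,n$, the natural gradient can be computed to accuracy $\epsilon$ in*
$$M(m,n)\,e^{O(\sqrt{\log m})}\log(1/\epsilon)$$
*flops. The constant depends only on $k,r,B$.*

Proof of Theorems 1 and 2:
The products $u_i\cdot u_j$ cost $O(M(m,n))$. From them we find the order of the points, the $\ell_i$, the $\kappa(i)$ and the groups in $O(m^2)$ flops. To draw $m$ pairs by (4), we multiply $d$ Gaussian matrices of size $m\times n$ by $[y_1,\dots,y_N]$, one for each coordinate of the boxes, and make $O(dm^2)$ comparisons. This costs $O(d\,M(m,n))$. The bounds now follow from Lemmas 4, 5 and 6.
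Q.E.D.

Table 1 compares the costs. The first two methods are exact and apply to general $\varphi$. In the other rows, factors $\log^6m$ and $\log(1/\epsilon)$ are omitted and $\delta$ is fixed.

Table 1: Order of the number of flops for one natural gradient

| Method | Width | Usual product | Fast product, $m=n$ |
|---|---|---|---|
| Elimination [19, 20, 7] | $m\le n$ | $nm^2+m^6$ | $m^{2\omega}$ |
| Conjugate gradients (Remark 1) | $m\le n$ | $nm^2+m^5$ | $m^{\omega+2}$ |
| Theorem 1, cases A–C | any | $nm^2$ | $m^{\omega}$ |
| Theorem 1, case D | any | $nm^2+m^3$ | $m^3$ |
| Theorem 2 | any | $nm^{2+o(1)}$ | $m^{\omega+o(1)}$ |

**Remark 4** The list of sets serves as a representation of the inverse of $A$. The final error is a linear function of $f_{v^*}$, and $\dim T=O(mn)$. Summing the mean square bound over an orthonormal basis of $T$ shows that, with probability at least $1-\epsilon$, a single list of $O(Km\log(mn/\epsilon))$ sets gives (2) for all $g$ simultaneously.

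**Remark 5** In a rectified network every $h_i$ is homogeneous of degree $\alpha$ in $x$. Replacing the Gaussian by a rotation-invariant law with $0<E|x|^{2\alpha}<\infty$ only multiplies $A$ by a scalar. Theorem 1 therefore holds for these inputs too.

### 4.3 A lower bound

**Theorem 3** *Let $H,H'$ be $k\times k$ matrices with entries in $[-1,1]$, and let $0<\eta\le c/k$ for a small constant $c$. For either family of networks, $HH'$ can be computed with error $O(k^3\eta)$ from $O(k^2)$ flops and one natural gradient of accuracy $\eta^2$. The network used has $m=2k$, $n=3k$ and nearly orthonormal weights.*

See Appendix 6 for the proof. Thus, when $n$ is proportional to $m$, the exponent $\omega$ in Theorems 1 and 2 cannot be lowered without an equally fast algorithm for high-accuracy matrix multiplication.

## 5 Conclusions

The $O(n)$ solver of Yang and Amari for a few neurons can serve as the elementary step of a solver for any width. For rectified networks, $O(m\log^5m)$ such steps reduce the error by a constant factor, whatever the weights; the plain ReLU also needs a correction for opposite neurons. The sixth power of the width is thereby reduced to the third, and outside case D to the exponent of matrix multiplication.

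The algorithm is randomized and approximate, and we have not analyzed rounding errors. Rectified neurons with thresholds and tanh networks with large clusters of neurons are not covered.

## 6 Appendix

**Appendix 1** *Proof of Lemma 1:*

Split $x=x_\parallel+x_\perp$, where $x_\parallel$ is the projection onto the span of $u_i,u_j$. The vector $x_\perp$ is centered and independent of the inputs of both neurons. Its covariance is the identity minus that projection. Hence
$$A_{ij}=c_{ij}I+U_{ij}C_{ij}U_{ij}^T,$$
where the columns of $U_{ij}$ are $u_i$, $u_j$ and the coordinate vectors of $a$ and $b$. The scalar $c_{ij}$ and the $4\times4$ matrix $C_{ij}$ depend only on $u_i\cdot u_j$ and on the norms, output weights and thresholds of the two neurons. We compute them once.

For the first claim, the vectors $U_{ij}^Tv_j$ come from the products $u_i\cdot v_j$ and $u_j\cdot v_j$. The result for $i$ is a combination of the $v_j$, the $u_j$, the vector $u_i$ and the two coordinate vectors. Altogether this takes three matrix products of cost $O(M(p,n))$.

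For the second claim, let $\mathcal U$ be spanned by the $u_i$, $i\in S$, and the two coordinate vectors. The matrix $A_{SS}$ preserves $\mathcal U^S$, which has bounded dimension. On the orthogonal complement it acts as $(c_{ij})\otimes I$. Both parts are solved in $O(n)$ flops.
Q.E.D.

**Appendix 2** *Proof of Lemma 2:*

Let $He_k$ be the Hermite polynomials. Put $\hat\varphi_k=E[\varphi(t)He_k(t)]$ for $t\sim N(0,1)$, and $\gamma_k=\hat\varphi_k^2/k!$. Since $\alpha>1/2$, the Hermite series of $\varphi$ and its derivative converge in $L^2$. For unit vectors,
$$E[He_k(u\cdot x)He_l(u'\cdot x)]=\delta_{kl}\,k!\,(u\cdot u')^k.$$
Applying $\mu$ in both variables gives $\|\mu^\sharp\|^2=\sum_k\gamma_kq_k(\mu)$.

The identities $t\varphi'=\alpha\varphi$, $tHe_k=He_{k+1}+kHe_{k-1}$ and $E[\varphi'He_k]=\hat\varphi_{k+1}$ imply $\hat\varphi_{k+2}=(\alpha-k)\hat\varphi_k$. So
$$\gamma_{k+2}=\frac{(k-\alpha)^2}{(k+1)(k+2)}\gamma_k=\Big(1-\frac{2\alpha+3}{k}+O(k^{-2})\Big)\gamma_k.$$
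Since $\gamma_0,\gamma_1>0$, the number $\gamma_k$ lies between two positive multiples of $(k+1)^{-\alpha-3/2}$. The only exception is that $\gamma_k=0$ for odd $k\ge3$ when $\alpha=1$. This proves the comparison of the norms.

Next, $q_k(D_y[p])=(p\cdot y)^2+k|p^\perp|^2$, which gives $\|D_y[p]\|_*\le C|p|$.

Finally, let $\nu=D_y[p]-D_{y'}[p]$ and $b=\Delta|p|+|p^\perp|$. At each point $u$ of a shortest arc from $y$ to $y'$, the component of $p$ orthogonal to $u$ has length at most $b$. The function $F(u)=|u|^{1-k}u^{\otimes k}$ is homogeneous of degree one. Hence $D_u[p](u^{\otimes k})=dF(u)p$ and $d^2F(u)[\,\cdot\,,u]=0$. For $a,a'\perp u$,
$$d^2F(u)[a,a']=d^2(u^{\otimes k})[a,a']+(1-k)(a\cdot a')u^{\otimes k}.$$
The first term is a sum of $\binom k2$ orthogonal tensors of norm at most $2|a||a'|$. So the whole has norm at most $3(k+1)|a||a'|$. Integrating along the arc gives
$$q_k(\nu)\le C(k+1)^2\Delta^2b^2.$$
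For $k+1\ge\Delta^{-2}$ we use instead $q_k(\nu)\le4(|p|^2+kb^2)\le8(k+1)b^2$. Since $1/2<\alpha<3/2$,
$$\|\nu\|_*^2\le Cb^2\Big(\Delta^2\sum_{k+1<\Delta^{-2}}(k+1)^{1/2-\alpha}+\sum_{k+1\ge\Delta^{-2}}(k+1)^{-1/2-\alpha}\Big)\le C\Delta^{2\alpha-1}b^2.$$
Q.E.D.

**Appendix 3** *Proof of Lemma 3:*

Write $D_i=D_{y_i}$. We decompose $\mu$ into two-point functionals, and then bound separately how often each pair occurs and how large the pieces are.

*Step 1: Windows.* Call $\Xi$ *good* if
$$|y_i-y_j|\le\|\Xi(y_i-y_j)\|_\infty\le\sqrt d\,|y_i-y_j|\quad\text{for all }i,j.$$
For one pair, the left inequality fails with probability at most $0.69^d\le e^{-d/4}$. The right one fails with probability at most $2de^{-d/2}\le3e^{-d/4}$. There are at most $2m^2$ pairs, so $\Xi$ is good with probability at least $1/2$.

Fix a smooth probability density $\chi_0$ supported in $[-1,1]$. Let $\chi$ be the convolution of $d\,\chi_0(d\,\cdot)$ with the indicator of $[-\frac12,\frac12]$, and put $\psi(z)=\prod_{l=1}^d\chi(z_l)$. Then $\int\psi=1$, and $\psi$ is supported where $\|z\|_\infty\le\frac12+\frac1d$. Also $\int\chi^2\le1$, $\int\chi'^2\le Cd$ and $\int\chi''^2\le Cd^3$. By Plancherel's theorem, the measure $\rho(d\eta)=(2\pi)^{-d}|\hat\psi(\eta)|^2d\eta$ satisfies
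$$\rho(\mathbb R^d)\le1,\qquad\int|\eta|^4d\rho\le d\!\int\!\chi''^2+d^2\Big(\int\!\chi'^2\Big)^2\le Cd^4.\tag{7}$$

For $s>0$ and $z\in\mathbb R^d$, define
$$\psi_{s,z}(u)=\psi(\Xi u/s-z),\qquad X_{s,z}=\{h:\ \Xi y_h/s-z\in Q\}.$$
We have $\int\psi_{s,z}\,dz\equiv1$ and $\operatorname{vol}Q\le e^4$. For good $\Xi$, the points indexed by $X_{s,z}$ are within $2s$ of each other.

*Step 2: Decomposition.* Fix a good $\Xi$. For $0<s\le1$ and $z,z'\in\mathbb R^d$, put
$$\nu(F)=\mu(\psi_{s,z}\,\psi_{s/2,z'}F),\qquad p=\nu(u).$$
This functional is carried by the points indexed by $X_{s,z}\cap X_{s/2,z'}$. The symbol $\iint_s$ denotes integration over those $z,z'$ for which $\nu\ne0$. For these, put
$$i=\min(X_{s,z}\cap X_{s/2,z'}),\qquad j=\min X_{s,z},\qquad j'=\min X_{s/2,z'}.$$
Let $\mu_s=\int D_{\min X_{s,z}}[\mu(\psi_{s,z}u)]\,dz$, where empty windows contribute zero. Integrating out one window gives
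$$\iint_sD_j[p]=\mu_s,\qquad \iint_sD_{j'}[p]=\mu_{s/2}.$$
For all small $s$, each $X_{s,z}$ has at most one element. A functional carried by one point is determined by its value on $u$, so then $\mu_s=\mu$ and $i=j=j'$.

Let $s_l=2^{-l-U}$, $l\ge0$, with $U$ uniform on $[0,1]$ and independent of $\Xi$. Telescoping gives the finite sum
$$\mu=\iint_{s_0}D_i[p]+\sum_{l\ge1}\iint_{s_l}(D_i-D_j)[p]-\sum_{l\ge0}\iint_{s_l}(D_i-D_{j'})[p].\tag{8}$$
Put
$$\beta=s^{\alpha-1/2}\big(s|\nu(1)|+|\nu(u-y_i)|\big).$$
We have $p=\nu(1)y_i+\nu(u-y_i)$, and $y_j,y_{j'}$ are within $2s$ of $y_i$. Hence $W(y_i,y_j,p)$ and $W(y_i,y_{j'},p)$ are at most $C\beta$. At $s=s_0\ge1/2$ we also have $|p|\le C\beta$.

By (5), (8) and the Cauchy–Schwarz inequality, $|\Lambda(\mu)|\le C\sqrt{\mathcal N\mathcal E}$, where
$$\mathcal N=\iint_{s_0}\min_hR(i,h)^2+\sum_{l\ge0}\iint_{s_l}\big(R(i,j)^21_{j\ne i}+R(i,j')^21_{j'\ne i}\big),$$
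$$\mathcal E=\sum_{l\ge0}\iint_{s_l}\beta^2.$$
Set $\mathcal N=\mathcal E=0$ when $\Xi$ is not good. Since $\Xi$ is good with probability at least $1/2$, averaging over $\Xi$ and $U$ gives
$$\Lambda(\mu)^2\le C\,E[\mathcal N]\,E[\mathcal E].\tag{9}$$
We shall use that $E\sum_{l}H(s_l)=(\ln2)^{-1}\int_0^1H(s)\,ds/s$ for $H\ge0$.

*Step 3: Counting the pairs.* Suppose that $\nu\ne0$. Then some $y_h$ has both $\Xi y_h/s-z$ and $2\Xi y_h/s-z'$ in the support of $\psi$. Put $r=s/(2d^{3/2})$. By the farthest-point order, there is an $h'$ with $\ell_{h'}\ge r$ and $|y_h-y_{h'}|<r$. Then $\|\Xi(y_h-y_{h'})\|_\infty\le s/(2d)$, so $h'$ belongs to both $X_{s,z}$ and $X_{s/2,z'}$. Hence $i\le h'$ and $\ell_i\ge r$.

If $j\ne i$, then $j<i$ and $\ell_i\le|y_i-y_j|\le2s$. Therefore $s$ lies in
$$\mathcal S_i=[\ell_i/2,\ 2d^{3/2}\ell_i].$$
In the same way, $j'\ne i$ implies $s/2\in\mathcal S_i$.

Consider the term of $\mathcal N$ containing $j$, for a fixed value of $i$. The variable $z'$ ranges over a set of volume at most $e^4$. The substitution $o=\Xi y_i/s-z\in Q$ turns $j$ into the index $J(i,s,\Xi,o)$ of (4). The term containing $j'$ is treated in the same way, at scale $s/2$ and with $z,z'$ exchanged. The first term of $\mathcal N$ is at most $e^8\sum_i\min_hR(i,h)^2$. Dropping the condition that $\Xi$ is good, we obtain
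$$E[\mathcal N]\le C\sum_i\min_hR(i,h)^2+C\sum_{i\ge2}\int_{\mathcal S_i}E_{\Xi,o}\big[R(i,J(i,s,\Xi,o))^2\big]\frac{ds}s.$$
Each $\mathcal S_i$ has logarithmic length $\ln(4d^{3/2})$. Thus
$$E[\mathcal N]\le C\,m\ln d\ E[R(I,J)^2].\tag{10}$$

*Step 4: The size of the pieces.* We first remove the dependence of $\beta$ on $i$. Put $a=\nu(u-y_i)$, and let $\xi\sim N(0,I_n)$ be independent of everything else. The points carrying $\nu$ are within $s$ of $y_i$. Let $\mathcal B$ be the event that $|\xi\cdot(y_h-y_i)|\le s\sqrt d$ at all these points. Its complement has probability at most $4me^{-d/2}\le1/64$. Since $E(\xi\cdot a)^4=3|a|^4$, the Cauchy–Schwarz inequality gives
$$|a|^2\le2E_\xi[(\xi\cdot a)^21_{\mathcal B}].$$

Fix a smooth compactly supported $\chi_1$ with $\chi_1(t)=t$ on $[-2,2]$. On $\mathcal B$,
$$\xi\cdot a=s\sqrt d\ \nu\Big(\chi_1\Big(\frac{\xi\cdot(u-y_i)}{s\sqrt d}\Big)\Big).$$
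Expand $\chi_1$ as a Fourier integral and apply Cauchy–Schwarz. The point $y_i$ contributes only a phase. With the finite measure $\rho_1=\delta_0+|\hat\chi_1(\tau)|d\tau$, whose atom accounts for $\nu(1)$, we get
$$\beta^2\le Cd\,s^{2\alpha+1}\int E_\xi\big|\nu(e^{\mathrm i\tau\xi\cdot u/(s\sqrt d)})\big|^2\rho_1(d\tau).\tag{11}$$
The right side is defined for every $\Xi$, so we may now drop the condition that $\Xi$ is good.

For any smooth $F$, Plancherel's theorem in $(z,z')$ gives
$$\iint|\nu(F)|^2dz\,dz'=\iint\big|\mu\big(e^{\mathrm i(\eta+2\eta')\cdot\Xi u/s}F\big)\big|^2\rho(d\eta)\rho(d\eta').$$
For fixed $\eta,\eta',\tau$, the vector $\Xi^T(\eta+2\eta')+\tau\xi/\sqrt d$ has the law $N(0,\lambda^2I_n)$, where $\lambda^2=|\eta+2\eta'|^2+\tau^2/d$. On the unit sphere $Ee^{\mathrm it\xi\cdot(u-u')}=e^{-t^2}e^{t^2u\cdot u'}$, and therefore
$$\Phi(t):=E|\mu(e^{\mathrm it\xi\cdot u})|^2=\sum_k\frac{e^{-t^2}t^{2k}}{k!}q_k(\mu).$$
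Combining these identities with (11),
$$E[\mathcal E]\le Cd\iiint\int_0^1s^{2\alpha+1}\Phi(\lambda/s)\frac{ds}s\ \rho(d\eta)\rho(d\eta')\rho_1(d\tau).$$

For $k\le1$, the coefficient of $q_k(\mu)$ in the inner integral is at most $1$. For $k\ge2$, extending the integral to $(0,\infty)$ bounds it by
$$\lambda^{2\alpha+1}\frac{\Gamma(k-\alpha-1/2)}{2\,k!}\le C\lambda^{2\alpha+1}(k+1)^{-\alpha-3/2}.$$
So the inner integral is at most $C(1+\lambda^{2\alpha+1})\|\mu\|_*^2$. Since $2\alpha+1<4$ and $\rho_1$ has finite moments, Hölder's inequality and (7) give
$$E[\mathcal E]\le Cd^{2\alpha+2}\|\mu\|_*^2.\tag{12}$$
The lemma follows from (9), (10) and (12), because $d^{2\alpha+2}\ln d\le Cd^5$.
Q.E.D.

**Appendix 4** *Proof of Lemma 4:*

In case A, write $f=\mu^\sharp$ and put $\Lambda(\nu)=\langle f,\nu^\sharp\rangle$. By Lemma 2, (5) holds with $R=C\|P_Sf\|$, where $S$ is the set belonging to the two points. Also $\|\mu\|_*\le C\|f\|$. Lemma 3 gives
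$$\|f\|^4\le Cmd^5\,E\|P_Sf\|^2\,\|f\|^2,$$
which is (3).

Now let $\alpha=1$, so that $D_y[p]^\sharp=1_{y\cdot x>0}\,p\cdot x$. Define a linear map $\iota$ by
$$\iota(D_y[p])=\tfrac12\big(\operatorname{sgn}(y\cdot x)+e(y)\big)\,p\cdot x.$$
This function belongs to the space of the neuron assigned to $y$, and has norm at most $|p|$.

Let $f\in T$ be orthogonal to $Y$. Write $f=\sum_iD_{u_i}[p_i]^\sharp$, plus a linear function in case B, and put
$$\mu=\tfrac12\sum_i\big(D_{u_i}[p_i]+D_{-u_i}[-p_i]\big),\qquad\Lambda(\nu)=\langle f,\iota\nu\rangle.$$
The functional $\mu$ annihilates odd functions, and $\mu^\sharp$ is the even part of $f$. By Lemma 2, $\|\mu\|_*\le C\|f\|$.

The difference $\iota\mu-f$ is linear. It vanishes unless there is a direct connection or an exactly opposite pair of neurons, and in both situations $Y$ contains all linear functions. Hence $\Lambda(\mu)=\|f\|^2$.

It remains to check the second inequality in (5). For points $y,y'$ with assigned neurons $i,j$,
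$$\iota(D_y[p]-D_{y'}[p])=(D_y[p]-D_{y'}[p])^\sharp+\tfrac12(e(y)-e(y'))\,p\cdot x.\tag{13}$$
The left side lies in $T_S$. The first term on the right has norm at most $CW$, where $W=W(y,y',p)$. If the signs agree, we are done. Otherwise $|u_i+u_j|=|y-y'|=\Delta$. Since $f\perp Y$, it is enough to approximate $p\cdot x$ by an element $L$ of $Y\cap T_S$ and subtract $\pm L$ from (13).

* In case B, take $L=p\cdot x$.
* In case C, take $L=0$. The error is $|p|\le\delta^{-3/2}W$.
* In case D, take $L=(p\cdot u_i)L_{i\kappa(i)}[u_i]+L_{i_0j_0}[p^\perp]$, where $p^\perp=p-(p\cdot u_i)u_i$.

For the last case, note that $L_{kl}[p]-p\cdot x=(D_{u_k}[p]-D_{-u_l}[p])^\sharp$. Both $|u_i+u_{\kappa(i)}|$ and $|u_{i_0}+u_{j_0}|$ are at most $\Delta$. Lemma 2 therefore gives
$$\|L-p\cdot x\|\le C\Delta^{3/2}|p|+C\Delta^{1/2}|p^\perp|=CW.$$
Thus (5) holds with $R=C\|P_Sf\|$, multiplied by $\delta^{-3/2}$ in case C. Lemma 3 gives (3) as before.
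Q.E.D.

**Appendix 5** *Proof of Lemma 5:*

Let $\Pi_D$ be the projection onto the orthogonal complement of the polynomials of degree less than $D$. Put $r_1=(1+r)/2$. We claim that for all $D\ge1$, and for $f\in T_S$, $f'\in T_{S'}$ with $S,S'$ different groups,
$$\|\Pi_Df\|\ge e^{-C\sqrt D}\|f\|,\tag{14}$$
$$|\langle\Pi_Df,\Pi_Df'\rangle|\le Cr_1^D\|f\|\|f'\|.\tag{15}$$

These imply the lemma. For $f=\sum_Sf_S$ and $D=\lceil C'\ln m\rceil$ with $C'$ large,
$$\|f\|^2\ge\|\Pi_Df\|^2\ge(e^{-2C\sqrt D}-Cmr_1^D)\sum_S\|f_S\|^2\ge K^{-1}\sum_S\|f_S\|^2,$$
where $K=2e^{2C\sqrt D}$. Since $\|f\|^2=\sum_S\langle P_Sf,f_S\rangle$, Cauchy–Schwarz gives $\sum_S\|P_Sf\|^2\ge\|f\|^2/K$. There are at most $m$ groups, so (3) follows.

The functions in (14) and (15) involve at most $4k$ linear forms in $x$. After a rotation, and after adding or deleting unused variables, we may take $n=4k$. We then argue by compactness.

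*Step 1: Limits of a group.* Put $\zeta=(w,b)$ and $\tilde x=(x,1)$. Each $f\in T_S$ has the form $\mu(\tanh(\zeta\cdot\tilde x))$, where $\mu$ is a combination of values and first derivatives in $\zeta$ at no more than $k$ points.

Take any sequence of nonzero functions of this kind. Pass to a subsequence on which the points converge. Since tanh is odd, we may change signs so that the distinct limits $\zeta^j$ are not opposite to each other. Split $\mu=\sum_j\mu^j$ according to the limits.

We use Kergin interpolation in Micchelli's form [13]. For points $z_0,\dots,z_p$, the polynomial
$$\mathcal KF(z)=\sum_{l=0}^p\int_{\Sigma_l}d^lF\Big(\sum_{h=0}^lt_hz_h\Big)[z-z_0,\dots,z-z_{l-1}]\,dt$$
agrees with $F$ at each point, and has the same gradient at each repeated point. Here $\Sigma_l$ is the standard simplex, with volume $1/l!$. Listing each point of $\mu^j$ twice gives $\mu^j(F)=\mu^j(\mathcal KF)$ with $p<2k$.

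Rescale $f$ so that the largest absolute value of any $\mu^j$ on a monomial of degree less than $2k$ is $1$. The formula shows that, for any fixed neighborhood $\mathcal V$ of the limits, eventually
$$|\mu(F)|\le C\|F\|_{C^{2k}(\mathcal V)}.\tag{16}$$
Moreover, $\mathcal KF$ tends to a Taylor polynomial at $\zeta^j$. Along a further subsequence, $\mu$ therefore tends to a nonzero combination of derivatives at the $\zeta^j$. Accordingly $f$ tends to
$$f_\infty(x)=\sum_j\sum_{l<2k}Q_{jl}(x)\tanh^{(l)}(\zeta^j\cdot\tilde x),$$
with polynomials $Q_{jl}$ that are not all zero. The convergence is locally uniform for complex $x$ away from the poles of the functions $\tanh(\zeta^j\cdot\tilde x)$. It also holds in $L^2$, since $|f(x)|\le C(1+|x|)^{2k}$ for real $x$.

Restrict to a generic real line $x=x^0+tx^1$. On it, the nonzero $Q_{jl}$ remain nonzero, and the functions $\zeta^j\cdot\tilde x=\lambda_j(t-t_j)$ are nonconstant and distinct up to sign. Among the $j$ with some $Q_{jl}\neq0$, choose one with $|\lambda_j|$ largest.

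For an odd prime $p$, the point $t^*=t_j+\mathrm i\pi p/(2\lambda_j)$ is a pole of the $j$-th tanh. Another contributing index $j'$ shares this pole only if $t_{j'}=t_j$ and $p\lambda_{j'}/\lambda_j$ is an integer. In that case $0<|\lambda_{j'}/\lambda_j|<1$, so this happens for at most one prime. For large $p$, the last nonzero $Q_{jl}$ does not vanish at $t^*$ either. Hence $f_\infty$ has a pole at some nonreal $t^*$. In particular, $\|f_\infty\|>0$.

*Step 2: Proof of (15).* The left side is the absolute value of $\mu\otimes\mu'$ applied to
$$\sum_{l\ge D}c_l(|w|,b)\,c_l(|w'|,b')\,(u\cdot u')^l,$$
where $c_l(|w|,b)$ is the normalized Hermite coefficient of $t\mapsto\tanh(|w|t+b)$. By Bessel's inequality, the derivatives of $c_l$ of each fixed order are bounded uniformly in $l$.

Take any sequence of triples $(f,f',D)$ and apply Step 1 to both functions. Near the limit points, $|u\cdot u'|\le(r+r_1)/2<r_1$. There the derivatives of the series up to order $4k$ are at most $Cr_1^D$. By (16), and because the limits have positive norm, the ratio
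$$\frac{|\langle\Pi_Df,\Pi_Df'\rangle|}{r_1^D\|f\|\|f'\|}$$
is bounded along a subsequence. So it cannot tend to infinity, which proves (15).

*Step 3: Proof of (14).* If (14) fails, there is a sequence of pairs $(f,D)$, indexed by $h\to\infty$, with $\|\Pi_Df\|\le e^{-h\sqrt D}\|f\|$. Apply Step 1. The constants below do not depend on $h$. Put $\varepsilon=e^{-h\sqrt D}$ and $P=f-\Pi_Df$.

Cauchy's estimate for $\sum_lHe_l(z)t^l/l!=e^{zt-t^2/2}$ on the circle $|t|=\sqrt l$ gives
$$|He_l(z)|/\sqrt{l!}\le C(l+1)^{1/4}e^{|z|\sqrt l}.$$
Since $\|P\|\le C$, the polynomial $P$ and its gradient are at most $e^{C\sqrt D}$ on any fixed compact subset of $\mathbb C^n$. On a fixed real ball, $f-P$ and its gradient obey the same bound, while its $L^2$ norm is at most $C\varepsilon$. Comparing its value at a point with its integral over a small ball around that point gives
$$|f-P|\le e^{C\sqrt D}\varepsilon^{2/(n+2)}\quad\text{at }x^0+tx^1,\quad t\in[-1,1].$$

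Regard $f$ and $P$ as functions of complex $t$. Take an open disc $\Omega$ that contains $[-1,1]$ and $t^*$, and a small circle $\mathcal C\subset\Omega$ around $t^*$. Choose them so that $\partial\Omega$ and $\mathcal C$ avoid the poles of the limiting tanh functions.

Let $q$ be the monic polynomial that cancels the poles of $f$ in $\Omega$. Its degree is bounded, and eventually $|q|$ is bounded below on $\mathcal C$. The function $q(f-P)$ is holomorphic on $\Omega$, and is bounded there by $e^{C\sqrt D}$ by the maximum principle.

The two-constants theorem [15] says that a holomorphic function bounded by $1$ on $\Omega$ and by $\varepsilon'\le1$ on $[-1,1]$ is bounded by $(\varepsilon')^{\vartheta}$ on $\mathcal C$, where $\vartheta>0$ depends only on these sets. It follows that, for some $c>0$,
$$\sup_{\mathcal C}|f-P|\le e^{(C-ch)\sqrt D}\to0.$$
So $f_\infty$ is a uniform limit of polynomials on $\mathcal C$. This contradicts its pole at $t^*$.
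Q.E.D.

**Appendix 6** *Proof of Theorem 3:*

Let $e_1,\dots,e_{3k}$ be the coordinate vectors, and let $H'_j$ be the columns of $H'$. Take all output weights equal to $1$ and, for $1\le i,j\le k$,
$$w_i=e_i,\qquad w_{k+j}=\eta\sum_{i=1}^kH'_{ij}e_i+\sqrt{1-\eta^2|H'_j|^2}\ e_{k+j}.$$
Put $b=0$ for rectified networks. For tanh networks, take all thresholds equal to $b=1$.

Displacements of the last $k$ coordinates of the weights form $k\times2k$ matrices $V$. This subspace is invariant under $A$, which acts on it as $V\mapsto V\Gamma$, with $\Gamma_{ij}=\gamma(w_i\cdot w_j)$. Here $\gamma(r)=E[\varphi'(t+b)\varphi'(t'+b)]$ for standard Gaussians $t,t'$ with correlation $r$.

The Hermite expansion gives $\gamma(r)=c_0+c_1r+O(r^2)$, with $\gamma(1)>c_0\ge0$ and $c_1=(E[t\varphi'(t+b)])^2$. Clearly $c_1>0$ for rectified neurons. For tanh, $E[t\varphi'(t+1)]=E[\varphi''(t+1)]<0$, because $\varphi''$ is odd and negative on $(0,\infty)$. Thus, in operator norm,
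$$\Gamma=\Gamma_0+\eta c_1\begin{bmatrix}0&H'\\H'^T&0\end{bmatrix}+O(k^2\eta^2),\qquad\Gamma_0=(\gamma(1)-c_0)I+c_0\mathbf 1\mathbf 1^T.$$
For $\eta\le c/k$, the eigenvalues of $\Gamma$ lie between a positive constant and $O(k)$.

Put $V_0=[H,\ 0]$, and let $g$ be the element $V_0\Gamma_0$ of this subspace. The natural gradient satisfies $V^*\Gamma=V_0\Gamma_0$. In Frobenius norm, $V^*-V_0=O(k^2\eta)$, and hence
$$(V_0-V^*)\Gamma_0=V^*(\Gamma-\Gamma_0)=\eta c_1[0,\ HH']+O(k^3\eta^2).$$
Let $V$ be the component in this subspace of an output satisfying (2) with $\epsilon=\eta^2$. Then $V-V^*=O(k^{3/2}\eta^2)$. So the right block of $(V_0-V)\Gamma_0/(\eta c_1)$ equals $HH'+O(k^3\eta)$. Forming the weights and multiplying by $\Gamma_0$ take $O(k^2)$ flops.
Q.E.D.
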